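\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb}
\newcommand{\NI}{\medskip\noindent}
\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\cO}{\mathcal O}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\med}{\operatorname{med}}
\begin{document}

\begin{center}
{\Large\bf Optimal Rates for the State and the Linear Multiplier in Partially Observed Linear Systems Driven by $\alpha$-Stable Noise}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\NI{\bf Abstract:} A linear system with known constant coefficients and a nondegenerate Gaussian initial state is driven by an $\alpha$-stable L\'evy process, $1<\alpha<2$. It is observed on a fixed interval through a linear sensor in Gaussian white noise of level $\eps$. The L\'evy measure is assumed to dominate a multiple of Lebesgue measure on some ball. For every such system and every linear functional of the state, we determine the least mean absolute error among all estimators, up to constant factors, as $\eps\to0$. It is given by the Kalman--Bucy Riccati equation with the noise covariance replaced by a weighted matrix geometric mean. The error tends to zero exactly for the observable functionals. When the noise has full rank, a functional of observability depth $k$ has error of order $\eps^{2\kappa^{k-1}/(2+\alpha)}$, where $\kappa=(2-\alpha)/(2+\alpha)$, and linear filters are inconsistent for $k\ge2$. We also find the minimax rate for a H\"older linear multiplier hidden behind a chain of noisy integrators.

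\NI{\bf Keywords and phrases:} Stochastic differential equation; Linear multiplier; Stable L\'evy process; Nonlinear filtering; Riccati equation; Kernel method; Minimax rate.

\NI AMS Subject classification: Primary 62M20; Secondary 60G35, 60G52, 62G05.

\section{Introduction}

Fix $1<\alpha<2$ and $T>0$. Let $Z$ be a centred $\alpha$-stable L\'evy process in $\R^q$ with L\'evy measure $\nu$. Let $W$ be a standard Wiener process in $\R^p$, and let $X_0$ be a Gaussian vector in $\R^d$ with mean $x_0$ and positive definite covariance $P_0$. These three objects are independent and their laws are known. Consider the system
\[
dX_t=\theta X_t\,dt+B\,dZ_t,\qquad dY_t=CX_t\,dt+\eps\,dW_t,\qquad Y_0=0,\quad 0\le t\le T, \tag{1.1}
\]
where $\theta,B,C$ are constant matrices and $B$ has rank $q$. Only $Y$ is observed.

Prakasa Rao (2021) studied a scalar equation of this kind, with a time-dependent multiplier and small stable noise, when $X$ itself is observed. Following the Gaussian theory in Kutoyants (1994), he gave upper bounds for kernel estimators of the drift $\theta(t)X_t$ and of the multiplier. We ask how accurately the drift and the multiplier can be recovered by any method when $X$ is hidden. For a known multiplier, this is the filtering problem for linear functionals of $X_T$.

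For Gaussian noise the filtering error is given by the Riccati equation of Kalman and Bucy (1961). Our main result is that for stable noise its place is taken by
\[
P'=\theta P+P\theta^\top-\eps^{-2}PC^\top CP
+P^{1/2}\big(P^{-1/2}BB^\top P^{-1/2}\big)^{\alpha/2}P^{1/2},\qquad P(0)=P_0. \tag{1.2}
\]
The last term is the weighted geometric mean of $P$ and $BB^\top$ (cf. Kubo and Ando (1980)). At $\alpha=2$ it equals $BB^\top$. Suppose that $\nu$ dominates a multiple of Lebesgue measure on some ball. We prove that
\[
\inf_{\widehat\xi}E|\ell X_T-\widehat\xi(Y)|\asymp\big(\ell P(T)\ell^\top\big)^{1/2}\qquad(\eps\to0),
\]
uniformly over row vectors $\ell$. No stability, observability or minimum phase condition is imposed.

The consequences differ sharply from the Gaussian case. Let $B$ be invertible. If $Z$ is a Wiener process, only the linear combinations of the entries of $CX_T$ can be estimated consistently. With stable noise every observable functional can be, at a polynomial rate, and each additional layer between the functional and the sensor multiplies the exponent by
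\[
\kappa=\frac{2-\alpha}{2+\alpha}.
\]
Informally, a coordinate seen in white noise of level $\sigma$ is resolved on the time scale $\Delta$ for which $\Delta^{1/\alpha}=\sigma\Delta^{-1/2}$. Removing its large increments exposes its drift in white noise of level $\Delta^{1/\alpha-1/2}=\sigma^\kappa$. That drift contains the next coordinate. The same mechanism gives the minimax rate $\eps^{2\rho\kappa^d/(2\rho+1)}$ for an unknown multiplier of smoothness $\rho\ge1/2$ at the end of a chain of length $d$.

Linear filters for models with infinite variance were constructed by Stuck (1978), Le Breton and Musiela (1993) and Sornette and Ide (2001). Idan and Speyer (2014) computed the conditional mean for discrete-time Cauchy models. Ahn and Feldman (1999) and Applebaum and Blackwood (2015) allowed heavy tails in the observation noise, with a square integrable signal. Kwakernaak and Sivan (1972) studied when the stationary Gaussian filtering error vanishes with $\eps$. Van Handel (2009) gave abstract criteria for this property for stationary Markov signals, and made them explicit for finite-state and linear Gaussian models. Robust drift estimation from direct observations of a stable or locally stable model is treated in Masuda (2009) and Kulyk and Masuda (2026). We know of no earlier result giving the order of the optimal error for the general system (1.1), and no earlier occurrence of (1.2).

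Several tools have classical origins. Bounding a filtering error below by shifting the noise goes back to Bobrovsky and Zakai (1976), and perturbing jump sizes to Bismut (1983). An averaged Riccati equation appears, for a different problem, in Sinopoli et al. (2004). Lemma 3.2 is a weighted relative of the structure algorithm of Silverman (1969). The identity (5.5) is a parity relation in the sense of Chow and Willsky (1984).

Throughout, $\gamma=1/\alpha-1/2$, so that $\kappa=\gamma/(1+\gamma)$. The letter $K$ denotes a constant that may change from line to line. We write $f\lesssim g$ if $f\le Kg$ for all small $\eps$, with $K$ independent of $\eps$ and of the time variables. We write $f\asymp g$ if also $g\lesssim f$.

\section{L\'evy processes}

The process $Z$ has mean zero and no Gaussian part, and $\nu(\lambda A)=\lambda^{-\alpha}\nu(A)$ for $\lambda>0$. For a unit vector $u$ and a deterministic $f\in L^\alpha[0,T]$, the integral $\int f\,d(u^\top Z)$ is a centred stable variable with scale at most $K\|f\|_\alpha$. Hence (cf. Samorodnitsky and Taqqu (1994), Chapters 1 and 3)
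\[
E\Big|\int f\,d(u^\top Z)\Big|\le K\|f\|_\alpha,\qquad
\Pr\Big(\Big|\int f\,d(u^\top Z)\Big|>x\Big)\le K\|f\|_\alpha^\alpha x^{-\alpha}. \tag{2.1}
\]
The following condition is used only for lower bounds.

\NI$(A_1)$ The measure $\nu$ dominates a positive multiple of Lebesgue measure on some open ball $O\subset\R^q$.

\medskip
It holds for all nondegenerate one-dimensional stable processes, including totally skewed ones, and for isotropic processes. It does not hold when $q\ge2$ and the coordinates of $Z$ are independent.

Assume $(A_1)$, and shrink $O$ so that its closure avoids the origin. Fix a probability measure $\mu$ with density $\varrho^2$, where $0\le\varrho\in C_c^\infty(O)$. Let $\mu_\lambda$ be its image under multiplication by $\lambda$. By homogeneity,
\[
\mu_\lambda\le K\lambda^\alpha\,1_{\lambda O}\,\nu. \tag{2.2}
\]
If $\nu'\le\nu$ is finite, we may realize $Z$ as the sum of a compound Poisson process with L\'evy measure $\nu'$ and an independent L\'evy process. The next lemma lets us move the jumps of the first summand.

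\NI{\bf Lemma 2.1:} {\it Let $\xi_1,\dots,\xi_n$ have law $\mu$ and be independent of each other and of $W$. Let $v_i\in\R^q$ be a Borel function of $\xi_1,\dots,\xi_{i-1}$, and let $g\in L^2([0,T];\R^p)$ be a Borel function of $\xi_1,\dots,\xi_n$. Put $\Gamma=\sum|v_i|^2+\|g\|_2^2$. Then the total variation distance between the laws of $((\xi_i),W)$ and $((\xi_i+v_i),W+\int_0^\cdot g)$ is at most $K(E\Gamma)^{1/3}$, where $K$ depends only on $\mu$.}

\NI{\bf Proof:} The map $(\xi_i)\mapsto(\xi_i+v_i)$ is triangular, so each shift is also a function of the preceding shifted variables. Shifting $\mu$ by $v$ gives Hellinger affinity
\[
1-\tfrac12\|\varrho-\varrho(\cdot-v)\|_2^2\ge1-K|v|^2 .
\]
Shifting $W$ by $\int g$ gives affinity $\exp(-\|g\|_2^2/8)$. Suppose that $\Gamma\le\Gamma_0$ surely. Integrating out $W,\xi_n,\dots,\xi_1$ in this order shows that the joint affinity is at least $1-K\Gamma_0$. The distance is then at most $(2K\Gamma_0)^{1/2}$.

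In general, cancel all shifts from the first one at which the accumulated sum of squares would exceed $\Gamma_0$. This changes the outcome with probability at most $E\Gamma/\Gamma_0$. Take $\Gamma_0=(E\Gamma)^{2/3}$. \hfill$\Box$

\medskip
By Jensen's inequality, the same bound holds if $n$, $v_i$ and $g$ also depend on further independent variables which are left unchanged.

\section{Preliminaries}

For a positive definite matrix $J$ and $y>0$, define the symmetric matrix $\Psi_y(J)$ by
\[
x^\top\Psi_y(J)x=\min_{v\in\R^q}\big\{(x-Bv)^\top J(x-Bv)+|v|^2/y\big\}. \tag{3.1}
\]
It is increasing in $J$. Put $\eta(dy)=\pi^{-1}\sin(\pi\alpha/2)\,y^{-1-\alpha/2}dy$ on $(0,\infty)$.

\NI{\bf Lemma 3.1:} {\it Equation (1.2) has a unique positive definite solution on $[0,T]$. Its inverse $J$ satisfies}
\[
J'=-\theta^\top J-J\theta+\eps^{-2}C^\top C-F(J), \tag{3.2}
\]
\[
F(J)=JB(B^\top JB)^{\alpha/2-1}B^\top J=\int_0^\infty(J-\Psi_y(J))\,\eta(dy). \tag{3.3}
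\]

\NI{\bf Proof:} For $M=J^{1/2}B$ we have $(MM^\top)^{\alpha/2}=M(M^\top M)^{\alpha/2-1}M^\top$. This shows that (1.2) and (3.2) are equivalent. The second form of $F$ follows from
\[
J-\Psi_y(J)=JB(y^{-1}I+B^\top JB)^{-1}B^\top J,\qquad \int\frac{\eta(dy)}{y^{-1}+m}=m^{\alpha/2-1}.
\]
The map $F$ is smooth on positive definite matrices, and $0\le F(J)\le\|M\|^\alpha J$. The first inequality bounds $J$ above on $[0,T]$. The second then bounds $(\log\det J)'$ below. So the local solution extends to $[0,T]$. \hfill$\Box$

\medskip
We next assign a time scale to each direction of the noise. Let $H(s)=C(sI-\theta)^{-1}B$. For a real rational function $f$, let $\ord f$ be the degree of its denominator minus that of its numerator, with $\ord0=\infty$. For a vector or matrix take the minimum over its entries. For $0<\Delta<1$, the formula $|f|_\Delta=\Delta^{\ord f}$ defines an ultrametric absolute value on $\R(s)$.

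\NI{\bf Lemma 3.2:} {\it There exist an orthonormal basis $u_1,\dots,u_q$ of $\R^q$, an integer $0\le r\le q$, exponents
\[
a_1\ge\dots\ge a_r>0=a_{r+1}=\dots=a_q,
\]
and, for $j\le r$, rational rows $\pi_j\in\R(s)^{1\times p}$ and rational columns $h_j=\sum_ih_{ij}u_i$, all independent of $\eps$, with the following properties. Write
\[
H_i=Hu_i,\qquad \Delta_i=\eps^{a_i},\qquad \sigma_i=\Delta_i^\gamma,\qquad |\cdot|_j=|\cdot|_{\Delta_j}.
\]
Then $H_j=0$ for $j>r$. For $j\le r$ and $0<\eps<1$:

(a) if $a_i\le a_j$, then $\ord(\pi_jH_i-\delta_{ij})\ge1$ and $\ord(h_{ij}-\delta_{ij})\ge1$;

(b) if $a_i>a_j$, then $\sigma_i|\pi_jH_i|_j\le\sigma_j$ and $\sigma_j|h_{ij}|_j\le\sigma_i$;

(c) $\eps|\pi_j|_j\le\sigma_j$ and $\sigma_j|Hh_j|_j\le\eps$.}

\NI{\bf Proof:} Each inequality compares two powers of $\eps$, so we may fix $\eps=1/2$. Suppose that the objects with index $i<j$ have been chosen. Let $\mathcal V$ be the orthogonal complement of $u_1,\dots,u_{j-1}$. If $H\mathcal V=0$, put $r=j-1$ and complete the basis.

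Otherwise form a list of columns $c\in\R(s)^p$ with weights $w_c<1$. It consists of the standard basis vectors, each with weight $\eps$, and the $H_i$, $i<j$, with weights $\sigma_i$. For $y\in\R(s)^p$ put
\[
N_\Delta(y)=\inf\Big\{\max_c|y_c|_\Delta/w_c:\ y=\sum_cy_cc,\ y_c\in\R(s)\Big\}.
\]
From the list choose a basis $\mathcal B$ maximizing $|\det\mathcal B|_\Delta\prod_{b\in\mathcal B}w_b$. Let $\pi^b$ be the dual rows. Cramer's rule and maximality give
\[
w_c|\pi^bc|_\Delta\le w_b\quad\hbox{for all $b\in\mathcal B$ and all $c$ in the list}. \tag{3.4}
\]
By the ultrametric inequality, $N_\Delta(y)=\max_b|\pi^by|_\Delta/w_b$. The infimum is thus always attained on one of finitely many bases, so it is continuous in $\Delta$.

Put $f_j(\Delta)=\Delta^\gamma\max_{v\in\mathcal V}N_\Delta(Hv)$. The maximum can be restricted to a fixed basis of $\mathcal V$, so $f_j$ is continuous. It exceeds $1$ near $\Delta=1$, because all weights are less than $1$. Moreover $f_1(0+)=0$. For $j>1$ we have $f_j(\Delta_{j-1})\le f_{j-1}(\Delta_{j-1})=1$, since the list has grown and $\mathcal V$ has shrunk. We can therefore choose $\Delta_j\in(0,1)$ with $f_j(\Delta_j)=1$, and with $\Delta_j\ge\Delta_{j-1}$ if $j>1$.

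Take $\mathcal B$ at $\Delta=\Delta_j$. Then
\[
\sigma_j|\pi^bHv|_j\le w_b\qquad(b\in\mathcal B,\ v\in\mathcal V), \tag{3.5}
\]
with equality for some $b=b_0$ and some $v$. The leading coefficient at infinity of $v\mapsto\pi^{b_0}Hv$ is a nonzero real linear form on $\mathcal V$. Let $u_j\in\mathcal V$ be a unit vector orthogonal to its kernel. Then $\sigma_j|\pi^{b_0}H_j|_j=w_{b_0}$. Put
\[
\pi_j=\pi^{b_0}/(\pi^{b_0}H_j).
\]
By (3.4), $w_c|\pi_jc|_j\le\sigma_j$ for every $c$ in the list.

Put $h_{jj}=1$. If the list entry $b=H_i$ belongs to $\mathcal B$, put $h_{ij}=-\pi^bH_j$. Let the other $h_{ij}$ vanish. Then $Hh_j=\sum(\pi^bH_j)b$, summed over the standard vectors in $\mathcal B$. By (3.5), $\sigma_j|Hh_j|_j\le\eps$ and $\sigma_j|h_{ij}|_j\le\sigma_i$ for $i<j$.

This proves (b), (c), and (a) for $i\ge j$. If $i<j$ and $a_i=a_j$, the same bounds show that $\pi_jH_i$ and $h_{ij}$ have finite limits $c_i$ and $c_i'$ at infinity. Replace $\pi_j$ by $\pi_j-\sum c_i\pi_i$ and $h_j$ by $h_j-\sum c_i'h_i$, summing over these $i$. By induction this gives (a) in full and preserves (b) and (c). \hfill$\Box$

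\medskip
Fix any objects with the properties in Lemma 3.2. Write $b_j=Bu_j$, $Z^j=u_j^\top Z$ and $Q=\sum_j\sigma_j^2u_ju_j^\top$. The {\it Gaussian comparison model} is (1.1) with $Z$ replaced by a Wiener process of covariance $Q$. Its filtering error covariance solves
\[
\bar P'=\theta\bar P+\bar P\theta^\top-\eps^{-2}\bar PC^\top C\bar P+BQB^\top,\qquad\bar P(0)=P_0. \tag{3.6}
\]
Put $\bar J=\bar P^{-1}$. Completing the square shows that, whenever $x'=\theta x+Bv$,
\[
(x^\top\bar Jx)'\le\eps^{-2}|Cx|^2+|Q^{-1/2}v|^2. \tag{3.7}
\]

\NI{\bf Lemma 3.3:} {\it Uniformly in $t\in[0,T]$,

(a) $b_j^\top\bar J(t)b_j\lesssim\Delta_j^{-2/\alpha}$ for every $j$;

(b) $\bar P(t)\lesssim P(t)$ in the order of quadratic forms.}

\NI{\bf Proof of (a):} If $j>r$, then $Ce^{\theta\tau}b_j=0$ for all real $\tau$. Integrate (3.7) along $e^{\theta(\tau-t)}b_j$ with $v=0$.

Let $j\le r$ and $\Delta=\Delta_j$. By Lemma 3.2, $\ord(h_j-u_j)\ge1$. Let $v$ be the inverse Laplace transform of $h_j-u_j$, and solve $x'=\theta x+Bv$, $x(0)=b_j$. The Laplace transform of $Cx$ is $Hh_j$. The inverse transform of a rational function of order $k\ge1$ is $O(\tau^{k-1})$ near zero. Lemma 3.2 therefore gives
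\[
|x|\lesssim1,\qquad \eps^{-1}|Cx|+|Q^{-1/2}v|\lesssim(\Delta\sigma_j)^{-1}\qquad\hbox{on }[0,\Delta].
\]

The coordinates of $x$ span a fixed finite-dimensional space of analytic functions. It has a basis with distinct orders of vanishing at zero. Rescaled from $[0,\Delta]$ to $[0,1]$ and normalized, this basis converges to distinct monomials. Hence $|f(0)|^2\lesssim\Delta^{-1}\int_0^\Delta f^2$ on this space. By the Riesz theorem there is a scalar function $\omega$ on $[0,\Delta]$ with
\[
\int_0^\Delta\omega x=b_j,\qquad\|\omega\|_2^2\lesssim\Delta^{-1},\qquad\|\omega\|_1\lesssim1.
\]
For $t-\Delta\le\tau\le t$ put
\begin{align*}
\tilde x(\tau)&=\int_{t-\tau}^\Delta\omega(y)\,x(y-t+\tau)\,dy,\\
\tilde v(\tau)&=\omega(t-\tau)u_j+\int_{t-\tau}^\Delta\omega(y)\,v(y-t+\tau)\,dy,
\end{align*}
and let both vanish for $\tau<t-\Delta$. Then $\tilde x'=\theta\tilde x+B\tilde v$, $\tilde x(t)=b_j$ and $|\tilde x(0)|\lesssim1$. Integrating (3.7) over $[0,t]$ gives
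\[
b_j^\top\bar J(t)b_j\lesssim1+\Delta^{-1}\sigma_j^{-2}\lesssim\Delta^{-2/\alpha}.
\]

\NI{\bf Proof of (b):} By (a), $B^\top\bar JB\le K\sum_j\Delta_j^{-2/\alpha}u_ju_j^\top$. The power $\alpha/2-1\in(-1,0)$ reverses the matrix order, so
\[
F(\bar J)\ge K^{\alpha/2-1}\bar JBQB^\top\bar J .
\]
Also $F$ is homogeneous of degree $1+\alpha/2$. For a large constant $K_1>1$, the matrix $\hat J=K_1e^t\bar J$ therefore satisfies
\[
\hat J'\ge\hat J-\theta^\top\hat J-\hat J\theta+\eps^{-2}C^\top C-F(\hat J),\qquad\hat J(0)>J(0).
\]
Suppose that $\hat J-J$ first becomes singular at time $t$, with null vector $x\ne0$. By (3.3) and the monotonicity of $\Psi_y$, we have $x^\top F(\hat J)x\le x^\top F(J)x$ at that time. Thus $x^\top(\hat J-J)'x\ge x^\top\hat Jx>0$, which is impossible at a first zero. Hence $J\le K_1e^T\bar J$. \hfill$\Box$

\NI{\bf Lemma 3.4:} {\it Let $g$ be any linear combination of the coordinates of any solution of $y'=\mathcal Hy$ on $[0,T]$, where
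\[
\mathcal H=\begin{pmatrix}\theta&BQB^\top\\ \eps^{-2}C^\top C&-\theta^\top\end{pmatrix}.
\]
Then $\|g'\|_1\le K\|g\|_\infty$, with $K$ independent of $g$ and $\eps$.}

\NI{\bf Proof:} The characteristic polynomial of $\mathcal H$ is
\[
\det(sI-\theta)\det(sI+\theta^\top)\det\big(I+\eps^{-2}H(s)QH(-s)^\top\big).
\]
By the Cauchy--Binet formula, the last factor is a combination, with positive coefficients, of the functions $m(s)m(-s)$. Here $m$ runs through the nonzero minors of $(H_1,\dots,H_q)$, including the empty minor $1$. These minors do not depend on $\eps$. As $|s|\to\infty$,
\[
m(s)m(-s)=c_m^2(-s^2)^{-\ord m}(1+o(1)),\qquad c_m\in\R\setminus\{0\}.
\]
All these terms have positive real part when $|s|$ is large and $s$ lies in a narrow sector about the imaginary axis. So there is $K_0$, independent of $\eps$, such that every eigenvalue satisfies
\[
|\lambda|\le K_0(1+|\operatorname{Re}\lambda|). \tag{3.8}
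\]

We prove the inequality, by induction on $n$, for complex solutions of $\prod_{k\le n}(\partial-\lambda_k)g=0$ with roots satisfying (3.8). The case $n=0$ is trivial. Put $\Lambda=\max(1/T,\max|\lambda_k|)$. Rescaling intervals of length $1/\Lambda$, and using compactness of the set of equations with roots in the closed unit disc, we obtain
\[
\|g^{(m)}\|_\infty\le K_m\Lambda^m\|g\|_\infty,\qquad m\ge0. \tag{3.9}
\]
Suppose that $\|g\|_\infty=1$ and $\|g'\|_1\to\infty$ along a sequence of equations and solutions. Then $\Lambda\to\infty$. We may assume that each $\lambda_k/\Lambda$ converges. At least one limit is nonzero, and by (3.8) nonzero limits have nonzero real part.

Group the $\lambda_k/\Lambda$ according to whether their limit has positive real part, has negative real part, or is zero. The three corresponding monic polynomials have pairwise coprime limits. By B\'ezout's identity, the components in the resulting decomposition $g=g_++g_-+g_0$ are obtained from $g$ by applying polynomials in $\partial/\Lambda$ with bounded degrees and coefficients. By (3.9), these components and their derivatives in the variable $\Lambda t$ are bounded. Hence, for some $c>0$,
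\[
|g_-'(t)|\le K\Lambda e^{-c\Lambda t},\qquad|g_+'(t)|\le K\Lambda e^{-c\Lambda(T-t)}.
\]
The induction hypothesis bounds $\|g_0'\|_1$. This contradicts $\|g'\|_1\to\infty$. \hfill$\Box$

\section{Estimation of the State and the Drift}

In this section and the next, $\theta$, $B$ and $C$ are known. For a row vector $\ell$ put
\[
R_\eps(\ell)=\inf_{\widehat\xi}E|\ell X_T-\widehat\xi|,\qquad
S_\eps(\ell)=(\ell P(T)\ell^\top)^{1/2},\qquad
\bar S_\eps(\ell)=(\ell\bar P(T)\ell^\top)^{1/2}.
\]
The infimum is over all measurable functions of $\{Y_t,\ 0\le t\le T\}$. Taking for $\ell$ a row of $\theta$ gives the corresponding coordinate of the drift. The first result is not asymptotic.

\NI{\bf Theorem 4.1:} {\it Suppose that $(A_1)$ holds. There is $c>0$, depending only on $\nu$, such that for every system (1.1), all $\eps,T>0$, every $\ell$ and every estimator $\widehat\xi$,}
\[
\Pr\big(|\ell X_T-\widehat\xi|\ge cS_\eps(\ell)\big)\ge\tfrac14 .
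\]

\NI{\bf Theorem 4.2:} {\it Fix $T$, $\theta$, $B$, $C$ and the laws of $X_0$ and $Z$. There is an estimator $\widehat X_T$ such that, uniformly in $\ell$,
\[
E|\ell(X_T-\widehat X_T)|\lesssim\bar S_\eps(\ell)\lesssim S_\eps(\ell).
\]
If $(A_1)$ holds, then, uniformly in $\ell$ as $\eps\to0$,}
\[
R_\eps(\ell)\asymp S_\eps(\ell)\asymp\bar S_\eps(\ell).
\]

The estimator is given in (5.6). It is the Kalman--Bucy filter of the comparison model with an additional input. The only nonlinear operation used to compute that input is the median of three numbers.

Let $\cO_k$ be the span of the rows of $C,C\theta,\dots,C\theta^{k-1}$, with $\cO_0=\{0\}$. The rows in $\cO_d$ are called observable. Those in $\cO_k\setminus\cO_{k-1}$ have depth $k$.

\NI{\bf Theorem 4.3:} {\it Suppose that $(A_1)$ holds, and fix $\ell$.

(a) If $\ell\in\cO_d$, then $R_\eps(\ell)\lesssim\eps^a$ for some $a>0$. Otherwise $\liminf_{\eps\to0}R_\eps(\ell)>0$.

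(b) If $B$ is invertible and $\ell$ has depth $k$, then
\[
R_\eps(\ell)\asymp\eps^{\frac{2}{2+\alpha}\left(\frac{2-\alpha}{2+\alpha}\right)^{k-1}}.
\]

(c) If $B$ is invertible and $\ell\notin\cO_1$, then the mean absolute error of the linear estimators $c+\int_0^Tw\,dY$, with deterministic $c\in\R$ and $w\in L^2$, is bounded away from zero uniformly in $c$, $w$ and $\eps$.}

\section{Proofs of Theorems}

{\bf Proof of Theorem 4.1:} Let $\ell\ne0$ and $S=S_\eps(\ell)$. Put $\eta_0=2\cdot1_{[y_0,\infty)}\eta$. The eigenvalues of $B^\top J(t)B$ are bounded on $[0,T]$. By the formulas in the proof of Lemma 3.1, we can therefore take $y_0>0$ so small that
\[
\int\big(J(t)-\Psi_y(J(t))\big)\eta_0(dy)\ge F(J(t)),\qquad0\le t\le T. \tag{5.1}
\]
The integral $\int1_{c_0\sqrt y\,O}(z)\,dy/y$ is bounded uniformly in $z$ and $c_0>0$. By (2.2), there is $c_0\in(0,1)$, depending only on $\nu$, such that $\int\mu_{c_0\sqrt y}\,\eta_0(dy)\le\nu$. We may thus write
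\[
Z_t=\sum_{t_i\le t}c_0\sqrt{y_i}\,\xi_i+\tilde Z_t .
\]
Here $(t_i,y_i)$ are the points of a Poisson process of finite intensity $dt\,\eta_0(dy)$. The $\xi_i$ are independent marks with law $\mu$, and $\tilde Z$ is independent of both.

Construct a path $x$ backwards in time from $x(T)=P(T)\ell^\top/S$. Between the $t_i$ let $x'=\theta x$. At $t_i$ put $x(t_i-)=x(t_i)-Bv_i$, where $v_i$ attains the minimum in (3.1) for $x(t_i)$, $J(t_i)$ and $y_i$. Then $\ell x(T)=S$. The function $V=x^\top Jx$ satisfies $V(T)=1$ and
\begin{align*}
V'&=\eps^{-2}|Cx|^2-x^\top F(J)x\qquad\hbox{between the }t_i,\\
V(t_i)-V(t_i-)&=|v_i|^2/y_i+x(t_i)^\top\big(J(t_i)-\Psi_{y_i}(J(t_i))\big)x(t_i).
\end{align*}
In reversed time $V$ does not increase at the jumps, so $x$ has a deterministic bound. Also $x(t)$ depends only on the points later than $t$. The compensation formula in reversed time and (5.1) give
\[
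E\Big[x(0)^\top P_0^{-1}x(0)+\eps^{-2}\|Cx\|_2^2+\sum_i|v_i|^2/y_i\Big]\le1. \tag{5.2}
\]

Keep $\tilde Z$ and the points $(t_i,y_i)$ fixed, and make the substitutions
\[
X_0\mapsto X_0+2cx(0),\qquad\xi_i\mapsto\xi_i+\frac{2cv_i}{c_0\sqrt{y_i}},\qquad
W\mapsto W-\frac{2c}{\eps}\int_0^\cdot Cx\,dt .
\]
They replace $X$ by $X+2cx$ and leave $Y$ unchanged. The error $U=\ell X_T-\widehat\xi$ becomes $U+2cS$. A shift by $y$ moves the law of $X_0$ by at most $(y^\top P_0^{-1}y)^{1/2}$ in total variation. By (5.2) and Lemma 2.1, the laws of $U$ and $U+2cS$ are at distance at most $2c+K(c/c_0)^{2/3}$. This is at most $1/2$ for a constant $c$ depending only on $\nu$. Then
\[
\Pr(|U|<cS)\le\Pr(|U+2cS|<cS)+\tfrac12\le\Pr(|U|\ge cS)+\tfrac12,
\]
which proves the theorem. \hfill$\Box$

\medskip
For the upper bound we first estimate the driving noise itself, with an error that essentially has finite variance. Choose an integer $M\ge2$ such that $(M-1)(a_i-a_j)\ge a_j/2$ whenever $a_i>a_j$. Fix a kernel $G\in C_c^\infty(-1,1)$ with $\int G=1$ and $\int u^kG(u)\,du=0$ for $1\le k<M$. Write $G_\Delta=\Delta^{-1}G(\cdot/\Delta)$.

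Call a jointly measurable process $e(\tau)$ {\it $\Delta$-regular} if $e=e^0+e^1$, where $e^0(\tau)$ is determined by the increments of $(Z,W)$ on $[\tau-K\Delta,\tau+K\Delta]$ and
\[
Ee^0(\tau)=0,\qquad E\,e^0(\tau)^2\le K,\qquad E|e^1(\tau)|\le K\Delta^{1/2}.
\]
Here $K$ must not depend on $\tau$ or $\eps$. Values of $e^0$ more than $2K\Delta$ apart are independent. So, for deterministic $f$,
\[
E\Big(\int fe^0\Big)^2\lesssim\Delta\|f\|_2^2,\qquad E\Big|\int fe^1\Big|\lesssim\Delta^{1/2}\|f\|_1. \tag{5.3}
\]

\NI{\bf Lemma 5.1:} {\it For each $j\le r$ there are a constant $K_j\ge1$ and a process $\zeta_j$ on $I_j=[K_j\Delta_j,T-K_j\Delta_j]$, computed from $Y$, such that
\[
\zeta_j(\tau)=\int G_{\Delta_j}(t-\tau)\,dZ^j_t+\Delta_j^{1/\alpha-1}e_j(\tau)
\]
with $e_j$ a $\Delta_j$-regular process. Consequently, for bounded $f$ supported in $I_j$,}
\[
\int f\,dZ^j-\int f\zeta_j\,dt=\int(f-G_{\Delta_j}*f)\,dZ^j-\Delta_j^{1/\alpha-1}\int fe_j\,dt. \tag{5.4}
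\]

\NI{\bf Proof:} Formula (5.4) follows from the first assertion by Fubini's theorem. We prove the first assertion by induction on $j$, and write $\Delta=\Delta_j$.

{\it Step 1: elimination of the state.} Choose a monic polynomial $m$, of degree $n\ge1$, such that $m\pi_j/\det(sI-\theta)$ has polynomial entries. For $f\in C_c^\infty(0,T)$ put
\[
f_0=(m\pi_j)(-\partial)f,\qquad f_i=(m\pi_jH_i)(-\partial)f\quad(1\le i\le q).
\]
The row $z=[m\pi_jC(sI-\theta)^{-1}](-\partial)f$ has compact support, and satisfies $-z'-z\theta=f_0C$ and $zb_i=f_i$. Integrating $d(zX)$ gives
\[
\int f_0\,dY=\sum_{i=1}^q\int f_i\,dZ^i+\eps\int f_0\,dW. \tag{5.5}
\]

{\it Step 2: removal of the faster components.} Take $f(t)=\Delta^{n-1/\alpha}\psi((t-\tau)/\Delta)$, where $\psi\in C_c^\infty(\R)$ is fixed. If $K_j$ is large and $\tau\in I_j$, then $f$ is supported in $(0,T)$ and in every $I_i$, $i<j$. Counting degrees gives
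\[
\|f_0\|_\infty\lesssim|\pi_j|_j\Delta^{-1/\alpha},\qquad
\|f_i^{(k)}\|_\infty\lesssim|\pi_jH_i|_j\Delta^{-1/\alpha-k}.
\]
Define
\begin{align*}
\Xi(\psi;\tau)&=\int f_0\,dY-\sum_{i:\,a_i>a_j}\int f_i\zeta_i\,dt,\\
N(g;\tau)&=\Delta^{-1/\alpha}\int g\Big(\frac{t-\tau}\Delta\Big)dZ^j_t .
\end{align*}
The first is a statistic. We claim that $\Xi(\psi;\cdot)-N((-1)^n\psi^{(n)};\cdot)$ is $\Delta$-regular. There are three kinds of terms in (5.5).

The Wiener integral is local and centred. Its variance is $\lesssim\eps^2|\pi_j|_j^2\sigma_j^{-2}\le1$ by Lemma 3.2(c).

If $a_i\le a_j$, then $m\pi_jH_i-\delta_{ij}s^n$ has degree at most $n-1$ by Lemma 3.2(a). By (2.1), $\int f_i\,dZ^i$ differs from $\delta_{ij}N((-1)^n\psi^{(n)};\tau)$ by a variable whose $L^1$ norm is $\lesssim\Delta$.

If $a_i>a_j$, apply (5.4) to $f_i$ and $\zeta_i$. By Lemma 3.2(b), $|\pi_jH_i|_j\le(\Delta/\Delta_i)^\gamma$. Taylor's formula then gives
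\[
\|f_i-G_{\Delta_i}*f_i\|_\alpha\lesssim(\Delta_i/\Delta)^{M-\gamma}\le\Delta^{1/2}.
\]
The term $\Delta_i^{1/\alpha-1}\int f_ie_i^0$ is local and centred. By (5.3) its variance is
\[
\lesssim\sigma_i^2\|f_i\|_2^2\lesssim\sigma_j^2\Delta^{1-2/\alpha}=1.
\]
The corresponding term with $e_i^1$ has $L^1$ norm $\lesssim\sigma_i\|f_i\|_1\lesssim\sigma_j\Delta^{1-1/\alpha}=\Delta^{1/2}$. This proves the claim.

{\it Step 3: the median.} Choose $\chi_1,\chi_2,\chi_3\in C_c^\infty(\R)$ with pairwise disjoint supports, each having the same moments of orders $0,\dots,n-1$ as $G$. Then $G-\chi_l=(-1)^n\psi_l^{(n)}$ for some $\psi_l\in C_c^\infty(\R)$. By Step 2,
\[
\Xi(\psi_l;\tau)=N(G;\tau)-N(\chi_l;\tau)+\tilde e_l^0(\tau)+\tilde e_l^1(\tau),\qquad l=1,2,3,
\]
where the last two terms are the parts of a $\Delta$-regular process.

The three variables $N(\chi_l;\tau)$ are independent. Their median exceeds $x$ in absolute value only if two of them do. By (2.1) this has probability $\lesssim x^{-2\alpha}$. Since $2\alpha>2$, their median has bounded second moment. The median is $1$-Lipschitz for the maximum norm, so
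\[
U(\tau)=\med_l\big\{\tilde e_l^0(\tau)-N(\chi_l;\tau)\big\}
\]
also has bounded second moment, and it is local. Put
\[
\zeta_j(\tau)=\Delta^{1/\alpha-1}\big(\med_l\Xi(\psi_l;\tau)-EU(\tau)\big).
\]
The assertion holds with $e_j^0=U-EU$ and $|e_j^1|\le\sum_l|\tilde e_l^1|$. \hfill$\Box$

\NI{\bf Proof of Theorem 4.2:} Extend $\zeta_j$ by zero outside $I_j$. Let $\widehat X_0=x_0$ and
\[
d\widehat X_t=\Big(\theta\widehat X_t+\sum_{j\le r}b_j\zeta_j(t)\Big)dt+\eps^{-2}\bar P(t)C^\top(dY_t-C\widehat X_t\,dt). \tag{5.6}
\]
Although $\zeta_j(t)$ uses observations slightly later than $t$, the final value $\widehat X_T$ uses only those in $[0,T]$.

Let the row $z$ solve $z'=-z(\theta-\eps^{-2}\bar PC^\top C)$, $z(T)=\ell$. Put $w=\eps^{-2}z\bar PC^\top$, $g_j=zb_j$ and $\bar S=\bar S_\eps(\ell)$. Integrating $d(z(X-\widehat X))$ gives
\[
\ell(X_T-\widehat X_T)=z(0)(X_0-x_0)-\eps\int w\,dW+\sum_{j\le q}\int g_j\,dZ^j-\sum_{j\le r}\int g_j\zeta_j\,dt. \tag{5.7}
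\]
By (3.6), for every $t$,
\[
\bar S^2=z(t)\bar P(t)z(t)^\top+\int_t^T\Big(\eps^2|w|^2+\sum_j\sigma_j^2g_j^2\Big)d\tau. \tag{5.8}
\]
So the first two terms of (5.7) each have $L^2$ norm at most $\bar S$.

The Cauchy--Schwarz inequality, (5.8) and Lemma 3.3(a) give
\[
g_j^2\le(z\bar Pz^\top)(b_j^\top\bar Jb_j)\lesssim\bar S^2\Delta_j^{-2/\alpha}.
\]
The vector with components $\bar Pz^\top$ and $z^\top$ solves $y'=\mathcal Hy$. By Lemma 3.4,
\[
\|g_j\|_\infty+\|g_j'\|_1\lesssim\bar S\Delta_j^{-1/\alpha}. \tag{5.9}
\]

For $j>r$ we have $\Delta_j=1$, and (2.1) gives $E|\int g_j\,dZ^j|\lesssim\bar S$. For $j\le r$ put $\tilde g_j=g_j-G_{\Delta_j}*(g_j1_{I_j})$ on $[0,T]$. By (5.4),
\[
\int g_j\,dZ^j-\int g_j\zeta_j\,dt=\int\tilde g_j\,dZ^j-\Delta_j^{1/\alpha-1}\int_{I_j}g_je_j\,dt .
\]
We have $\|\tilde g_j\|_\infty\lesssim\|g_j\|_\infty$ and $\|\tilde g_j\|_1\lesssim\Delta_j(\|g_j\|_\infty+\|g_j'\|_1)$. Interpolation and (5.9) give $\|\tilde g_j\|_\alpha\lesssim\bar S$, which bounds the first term by (2.1). By (5.3) and (5.8), the second term has $L^1$ norm $\lesssim\sigma_j\|g_j\|_2\le\bar S$.

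Thus $E|\ell(X_T-\widehat X_T)|\lesssim\bar S$, and no constant depends on $\ell$. Lemma 3.3(b) gives $\bar S_\eps\lesssim S_\eps$. Under $(A_1)$, Theorem 4.1 gives $S_\eps\lesssim R_\eps$. \hfill$\Box$

\NI{\bf Proof of Theorem 4.3:} For (a) and (b) it suffices to study $\bar S_\eps(\ell)$. This is the least root mean square error in the Gaussian comparison model.

(a) If $\ell\in\cO_d$, there is a fixed bounded row $w$ with $\int_0^Tw(t)Ce^{\theta(t-T)}dt=\ell$. Write $\bar Z$ for the Gaussian driving noise. In the comparison model,
\[
\int w\,dY-\ell X_T=\eps\int w\,dW-\int_0^T\!\!\int_t^Tw(t)Ce^{\theta(t-\tau)}B\,d\bar Z_\tau\,dt .
\]
The directions $j>r$ do not contribute, so $\bar S_\eps(\ell)\lesssim\eps+\sum_{j\le r}\sigma_j$.

If $\ell\notin\cO_d$, choose $x$ with $Ce^{\theta\tau}x\equiv0$ and $\ell x=1$. By (3.7), $x^\top\bar J(T)x\lesssim1$. The Cauchy--Schwarz inequality gives $1\lesssim\bar S_\eps(\ell)$.

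(b) We exhibit objects satisfying Lemma 3.2. Put
\[
\eps_k=\eps^{\kappa^k}\quad(k\ge0),\qquad\varphi_k=\eps_{k-1}/\eps_k\quad(k\ge1).
\]
Both sequences increase with $k$, and
\[
\varphi_k^\gamma=\eps_k,\qquad\eps_l\le\varphi_k^{k-l}\eps_k\quad(0\le l\le k). \tag{5.10}
\]
Choose an orthonormal basis adapted to the spaces $\cO_1B\subset\cO_2B\subset\cdots$. Say that $u_j$ has level $k$ if $u_j^\top$ lies in $\cO_kB$ and is orthogonal to $\cO_{k-1}B$. In this case put $\Delta_j=\varphi_k$, so that $\sigma_j=\eps_k$. The remaining vectors are orthogonal to $\cO_dB$. They have level $\infty$, and for them $H_j=0$ and $\Delta_j=1$.

For $u_j$ of finite level $k$, write $u_j^\top=\sum_{l<k}c_lC\theta^lB$ and put
\[
\pi_j=\sum_{l<k}c_ls^{l+1},\qquad h_j=u_j-s^{-1}B^{-1}\theta b_j .
\]
Expand $H=\sum_{n\ge0}C\theta^nBs^{-n-1}$. The constant coefficient of $\pi_jH$ is $u_j^\top$. For $1\le n\le k$ the coefficient of $s^n$ lies in $\cO_{k-n}B$, and there are no higher powers. So $\pi_jH_i=\delta_{ij}+O(1/s)$ if $u_i$ has level at least $k$, and $\ord(\pi_jH_i)\ge l-k$ if it has level $l<k$. Also $\ord\pi_j\ge-k$. With (5.10), this proves all the conditions on $\pi_j$.

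Next, $b_j$ is annihilated by $\cO_{k-1}$. Hence $h_{ij}=0$ if $u_i$ has level at most $k-2$, and $Hh_j=s^{-1}Cb_j$ vanishes if $k\ge2$. The remaining conditions on $h_j$ follow from $\varphi_k\eps_k=\eps_{k-1}$.

If $\ell$ has depth $k$, then $\ell b_j\ne0$ for some $u_j$ of level $k$. Lemma 3.3(a) and the Cauchy--Schwarz inequality give $\varphi_k^{1/\alpha}\lesssim\bar S_\eps(\ell)$.

For the converse it suffices, by linearity and the monotonicity of $\varphi_k$, to take $\ell=cC\theta^{k-1}$ for a row $c$. Let $f(t)=\psi((T-t)/\varphi_k)$, where $\psi\in C_c^\infty(\R)$ equals $1$ near zero. Put
\[
z=\sum_{l=1}^k(-1)^{k-l}f^{(k-l)}cC\theta^{l-1},\qquad w=(-1)^{k-1}f^{(k)}c .
\]
For small $\eps$ we have $z(0)=0$, $z(T)=\ell$ and $z'+z\theta=wC+f\ell\theta$. In the comparison model,
\[
\ell X_T-\int w\,dY=\int f\ell\theta X\,dt+\int zB\,d\bar Z-\eps\int w\,dW .
\]
Here $X$ has bounded second moments, and $|cC\theta^{l-1}BQ^{1/2}|\lesssim\eps_l$. By (5.10),
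\[
\bar S_\eps(\ell)\lesssim\varphi_k+\sum_{l=0}^k\eps_l\varphi_k^{1/2-(k-l)}\lesssim\varphi_k+\varphi_k^{1/2}\eps_k\lesssim\varphi_k^{1/\alpha}.
\]
Finally, $\varphi_k^{1/\alpha}=\eps^{2\kappa^{k-1}/(2+\alpha)}$.

(c) Given $w$, solve $z'+z\theta=wC$, $z(T)=\ell$. The error is
\[
z(0)X_0-c+\int zB\,dZ-\eps\int w\,dW,
\]
and its three random terms are independent. Its $L^1$ norm is at least half the $L^1$ norm of each of them after centring.

Put $U=\int zB\,dZ$. By $(A_1)$ and the invertibility of $B$, there is $c_1>0$ with $|Ee^{i\lambda U}|\le\exp(-c_1|\lambda|^\alpha\|z\|_\alpha^\alpha)$. Since $1-|Ee^{i\lambda U}|\le|\lambda|E|U|$, we get $\|z\|_\alpha\le KE|U|$. The mean absolute error is therefore at least a constant times $|z(0)|+\|z\|_\alpha$. Choose $x$ with $Cx=0$ and $\ell x=1$. Then
\[
1=z(0)x-\int_0^Tz\theta x\,dt\le K(|z(0)|+\|z\|_\alpha),
\]
which proves (c). \hfill$\Box$

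\section{Estimation of the Multiplier $\theta(\cdot)$}

Now let $\theta(\cdot)$ be an unknown scalar function, and consider
\[
\begin{aligned}
dX^i_t&=X^{i+1}_t\,dt+dZ^i_t,\qquad1\le i<d,\\
dX^d_t&=\theta(t)X^d_t\,dt+dZ^d_t,\\
dY_t&=X^1_t\,dt+\eps\,dW_t .
\end{aligned}\tag{6.1}
\]
Here $q=d$ and $p=1$, and $X_0$, $Z$, $W$ are as in Section 1. Let $\rho\ge1/2$ and $L>0$, and let $k$ be the largest integer strictly less than $\rho$. Let $\Theta_\rho(L)$ consist of the functions on $[0,T]$ whose derivatives of orders $0,\dots,k$ are bounded by $L$ and which satisfy
\[
|\theta^{(k)}(t)-\theta^{(k)}(\tau)|\le L|t-\tau|^{\rho-k}.
\]
Fix $t_0\in(0,T)$. With $\eps_i$ and $\varphi_i$ as in (5.10), put
\[
\varphi=\eps_d^{2/(2\rho+1)},\qquad r_\eps=\varphi^\rho=\eps_d\varphi^{-1/2}.
\]
Note that $\varphi\ge\varphi_d$. All bounds below are uniform over $\Theta_\rho(L)$.

\NI{\bf The estimator.} Write $X^{d+1}_t=\theta(t)X^d_t$. Gronwall's lemma and the integrability of $\sup_{t\le T}|Z_t|$ give
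\[
E\sup_t|X^d_t|\lesssim1,\quad E|X^d_t-X^d_\tau|\lesssim|t-\tau|^{1/\alpha},\quad
E|X^{d+1}_t-X^{d+1}_\tau|\lesssim|t-\tau|^{1/2}. \tag{6.2}
\]
For $\theta(\cdot)=0$, the system (6.1) is of the form (1.1). As in the proof of Theorem 4.3(b), we may take the coordinate vectors for $u_j$, with $H_j=s^{-j}$, $\pi_j=s^j$ and $\Delta_j=\varphi_j$. Construct the statistics $\zeta_j$ for this known system, with $m(s)=s^d$.

These same statistics satisfy Lemma 5.1 for every $\theta\in\Theta_\rho(L)$. Indeed, the only change in (5.5) is the additional term $\int f_dX^{d+1}dt$. The function $f_d=(-\partial)^jf$ has integral zero, is supported in an interval of length $\lesssim\Delta_j$, and is $\lesssim\Delta_j^{-1/\alpha}$ in absolute value. By (6.2) the additional term has $L^1$ norm $\lesssim\Delta_j^{3/2-1/\alpha}\le\Delta_j^{1/2}$. It can be placed in the part $e^1$. By induction, the parts $e^0$ and the centring constants are unchanged.

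For $n\in\{d-1,d\}$ and $\chi\in C_c^\infty(\R)$, put $f(t)=\varphi^{-1}\chi((t-t_0)/\varphi)$ and
\[
\Pi_n(\chi)=\int(-\partial)^nf\,dY-\sum_{i=1}^n\int\big((-\partial)^{n-i}f\big)\zeta_i\,dt .
\]
For small $\eps$, integration by parts gives
\[
\int(-\partial)^nf\,dY=\int fX^{n+1}dt+\sum_{i=1}^n\int(-\partial)^{n-i}f\,dZ^i+\eps\int(-\partial)^nf\,dW .
\]
For $g=f^{(n-i)}$ we have $\|g\|_2\lesssim\varphi^{i-n-1/2}$ and
\[
\|g-G_{\varphi_i}*g\|_\alpha\lesssim(\varphi_i/\varphi)\,\varphi^{\gamma+i-n-1/2}\le\eps_i\varphi^{i-n-1/2}.
\]
Hence (2.1), (5.3), (5.4) and (5.10) yield
\[
E\Big|\Pi_n(\chi)-\int fX^{n+1}dt\Big|\lesssim\sum_{i=0}^n\eps_i\varphi^{i-n-1/2}\lesssim r_\eps. \tag{6.3}
\]

We now use a local polynomial fit (cf. Tsybakov (2009), Chapter 1). Fix $0\le\psi\in C_c^\infty(-1,1)$ with $\psi(0)=1$, and let $U(x)=(1,x,\dots,x^k)^\top$. Applying $\Pi_n$ to each entry, put
\[
\widehat M=\Pi_{d-1}(\psi UU^\top),\qquad\widehat b=\Pi_d(\psi U).
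\]
Let $\widehat\theta(t_0)$ be the first coordinate of $\widehat M^{-1}\widehat b$, and let it be zero if $\widehat M$ is singular.

Put $\vartheta=(\varphi^i\theta^{(i)}(t_0)/i!)_{0\le i\le k}$ and $M_0=\int\psi UU^\top$. By (6.2), (6.3) and Taylor's formula,
\[
E|\widehat b-\widehat M\vartheta|\lesssim r_\eps,\qquad E\|\widehat M-X^d_{t_0}M_0\|\lesssim r_\eps+\varphi^{1/\alpha}.
\]
The matrix $M_0$ is positive definite. The variable $X^d_{t_0}$ is the sum of $X^d_0\exp(\int_0^{t_0}\theta)$ and an independent variable, so it has a uniformly bounded density. It follows that, uniformly as $\eps\to0$, $\widehat M$ is invertible with probability tending to one and its inverse is bounded in probability. Therefore $\widehat\theta(t_0)-\theta(t_0)=O_P(r_\eps)$ uniformly.

\NI{\bf The lower bound.} Assume $(A_1)$. We compare $\theta_0=0$ with
\[
\theta_1(t)=2c\varphi^\rho\psi((t-t_0)/\varphi),
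\]
which belongs to $\Theta_\rho(L)$ for small $c$. By (2.2), there is $c_1>0$ such that the rates $\lambda_i=c_1/\varphi_i$ satisfy $\sum_{i\le d}\lambda_i\mu_{\varphi_i^{1/\alpha}}\le\nu$. Thus $Z$ is the sum of $d$ independent compound Poisson processes and an independent remainder. The $i$-th has counting process $N^i$ of rate $\lambda_i$, and jumps $\varphi_i^{1/\alpha}\xi$ with marks $\xi$ of law $\mu$.

Let $X$ solve (6.1) with $\theta_1$. By (6.2), we can choose $A$, independent of $c$ and $\eps$, such that the event $\Omega_0=\{\sup_t|X^d_t|\le A\}$ has probability at least $3/4$. Define bounded adapted processes by
\begin{gather*}
x^{d+1}_t=\theta_1(t)X^d_t\,1_{\{|X^d_t|\le A\}},\\
dx^i_t=x^{i+1}_t\,dt-x^i_{t-}\,dN^i_t,\qquad x^i_0=0,\qquad1\le i\le d .
\end{gather*}
So $x^i$ is reset to zero at each jump of $N^i$. At such a time $t$, add $\varphi_i^{-1/\alpha}x^i_{t-}u_i$ to the mark. Also replace $W$ by $W+\eps^{-1}\int_0^\cdot x^1dt$. On $\Omega_0$, the process $X-(x^1,\dots,x^d)^\top$ solves (6.1) with $\theta_0$ and the modified noise, and it produces the same observation $Y$.

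Given $X_0$, the $N^i$ and the remainder of $Z$, the shift of each mark depends only on earlier marks. Lemma 2.1 therefore applies. With $\|x\|_*^2=E\int_0^Tx_t^2\,dt$, the expected cost is
\[
E\Gamma=\eps^{-2}\|x^1\|_*^2+\sum_{i=1}^d\lambda_i\varphi_i^{-2/\alpha}\|x^i\|_*^2 .
\]
Taking expectations in
\[
(x^i_T)^2=2\int_0^Tx^i_tx^{i+1}_t\,dt-\int_0^T(x^i_{t-})^2\,dN^i_t
\]
gives $\|x^i\|_*\le2\lambda_i^{-1}\|x^{i+1}\|_*$. Since $\|x^{d+1}\|_*\lesssim c\varphi^{\rho+1/2}=c\eps_d$, we get $\|x^i\|_*\lesssim c\eps_{i-1}$ for every $i$. Also $\varphi_i^{1+2/\alpha}=\eps_{i-1}^2$. Hence $E\Gamma\lesssim c^2$.

The laws of $Y$ under $\theta_0$ and $\theta_1$ are thus at total variation distance at most $1/4+Kc^{2/3}$. This is at most $1/2$ for small $c$. Since $\theta_1(t_0)-\theta_0(t_0)=2cr_\eps$, every estimator errs by at least $cr_\eps$ with probability at least $1/4$ under one of them. We have proved the following result.

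\NI{\bf Theorem 6.1:} {\it In the model (6.1), let $\rho\ge1/2$, $L>0$, $t_0\in(0,T)$ and
\[
r_\eps=\eps^{\frac{2\rho}{2\rho+1}\left(\frac{2-\alpha}{2+\alpha}\right)^d}.
\]
Then
\[
\lim_{x\to\infty}\limsup_{\eps\to0}\sup_{\theta\in\Theta_\rho(L)}
{\Pr}_\theta\big(|\widehat\theta(t_0)-\theta(t_0)|>xr_\eps\big)=0 .
\]
If $(A_1)$ holds, there is $c>0$ such that
\[
\liminf_{\eps\to0}\ \inf_{\tilde\theta}\sup_{\theta\in\Theta_\rho(L)}
{\Pr}_\theta\big(|\tilde\theta-\theta(t_0)|\ge cr_\eps\big)\ge\tfrac14,
\]
where the infimum is over all estimators based on $\{Y_t,\ 0\le t\le T\}$.}

\NI{\bf References:}
\begin{description}
\item Ahn, H. and Feldman, R.E. (1999) Optimal filtering of a Gaussian signal in the presence of L\'evy noise, {\it SIAM J. Appl. Math.}, {\bf 60}, 359--369.
\item Applebaum, D. and Blackwood, S. (2015) The Kalman--Bucy filter for integrable L\'evy processes with infinite second moment, {\it J. Appl. Probab.}, {\bf 52}, 636--648.
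\item Bismut, J.-M. (1983) Calcul des variations stochastique et processus de sauts, {\it Z. Wahrsch. Verw. Gebiete}, {\bf 63}, 147--235.
\item Bobrovsky, B.Z. and Zakai, M. (1976) A lower bound on the estimation error for certain diffusion processes, {\it IEEE Trans. Inform. Theory}, {\bf 22}, 45--52.
\item Chow, E.Y. and Willsky, A.S. (1984) Analytical redundancy and the design of robust failure detection systems, {\it IEEE Trans. Automat. Control}, {\bf 29}, 603--614.
\item Idan, M. and Speyer, J.L. (2014) Multivariate Cauchy estimator with scalar measurement and process noises, {\it SIAM J. Control Optim.}, {\bf 52}, 1108--1141.
\item Kalman, R.E. and Bucy, R.S. (1961) New results in linear filtering and prediction theory, {\it J. Basic Engrg.}, {\bf 83}, 95--108.
\item Kubo, F. and Ando, T. (1980) Means of positive linear operators, {\it Math. Ann.}, {\bf 246}, 205--224.
\item Kulyk, O.M. and Masuda, H. (2026) LAD estimation of locally stable SDE, arXiv:2603.28564.
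\item Kutoyants, Y.A. (1994) {\it Identification of Dynamical Systems with Small Noise}, Kluwer, Dordrecht.
\item Kwakernaak, H. and Sivan, R. (1972) The maximally achievable accuracy of linear optimal regulators and linear optimal filters, {\it IEEE Trans. Automat. Control}, {\bf 17}, 79--86.
\item Le Breton, A. and Musiela, M. (1993) A generalization of the Kalman filter to models with infinite variance, {\it Stochastic Process. Appl.}, {\bf 47}, 75--94.
\item Masuda, H. (2009) Joint estimation of discretely observed stable L\'evy processes with symmetric L\'evy density, {\it J. Japan Statist. Soc.}, {\bf 39}, 49--75.
\item Prakasa Rao, B.L.S. (2021) Nonparametric estimation of linear multiplier in stochastic differential equations driven by $\alpha$-stable noise, arXiv preprint.
\item Samorodnitsky, G. and Taqqu, M.S. (1994) {\it Stable Non-Gaussian Random Processes}, Chapman and Hall, New York.
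\item Silverman, L.M. (1969) Inversion of multivariable linear systems, {\it IEEE Trans. Automat. Control}, {\bf 14}, 270--276.
\item Sinopoli, B., Schenato, L., Franceschetti, M., Poolla, K., Jordan, M.I. and Sastry, S.S. (2004) Kalman filtering with intermittent observations, {\it IEEE Trans. Automat. Control}, {\bf 49}, 1453--1464.
\item Sornette, D. and Ide, K. (2001) The Kalman--L\'evy filter, {\it Physica D}, {\bf 151}, 142--174.
\item Stuck, B.W. (1978) Minimum error dispersion linear filtering of scalar symmetric stable processes, {\it IEEE Trans. Automat. Control}, {\bf 23}, 507--509.
\item Tsybakov, A.B. (2009) {\it Introduction to Nonparametric Estimation}, Springer, New York.
\item van Handel, R. (2009) When do nonlinear filters achieve maximal accuracy?, {\it SIAM J. Control Optim.}, {\bf 48}, 3151--3168.
\end{description}
\end{document}
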